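# Safety in Scales: A Stone Theorem for Nearest Neighbors, and a √n Barrier for Trees, Under Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner chooses its queries after seeing earlier labels, so classical consistency theorems do not apply to its data. Goetz and Tewari (2019) showed that a vanishing fraction of random queries restores the consistency of histograms, but that nearest neighbor rules can still fail under label noise. We determine exactly which weighted nearest neighbor rules are consistent under every active learner, for continuous regression functions and covariates with a density. If $s_n$ of the $n$ queries are random in expectation, the weights must concentrate on the first $o(s_n)$ ranks, and the heaviest $\log(n/s_n)$ dyadic blocks of ranks must carry vanishing weight. No $k$-NN rule qualifies. Harmonic weights qualify when $s_n=n^{1-o(1)}$, and otherwise no weights do. We then consider classifiers invariant under monotone transformations of the features, which include trees and forests that split at sample values. None of them is consistent under every active learner unless $s_n/\sqrt n\to\infty$, and on the line a rule with no tuning parameters attains this threshold.

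## 1 INTRODUCTION

Stone (1977) showed that a weighted nearest neighbor rule is consistent on iid data if its weights are local and no single neighbor keeps a fixed share of them. Both conditions are also necessary (Biau and Devroye, 2015). What replaces them when an active learner collects the data?

Goetz and Tewari (2019) sought such a theorem for an arbitrary learner that is occasionally overruled by a random query. They obtained one for noise free labels. Under noise, they proved consistency for histograms and related estimators, whose unnormalized weights are fixed before the label is seen, and they gave counterexamples for nearest neighbors. They traced the failure to the learner's ability to change the weight of a point after seeing its label. They also asked how random forests behave, given their resemblance to histograms.

We show that this ability has an exact limit. A learner can corrupt the $k$-NN estimate at any scale of $k$ it chooses, but at a typical test point it can corrupt only about $\log(n/s_n)$ scales at once. Averaging over more scales than this gives consistency, and no other choice of weights does. We also show that forests which split at sample values do not share the guarantee of histograms.

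| Estimators | Some member is consistent under every active learner when |
|---|---|
| Histograms (Goetz and Tewari, 2019) | $s_n\to\infty$ |
| Order invariant rules | $s_n/\sqrt n\to\infty$ (necessary for all $d$, sufficient for $d=1$) |
| Weighted nearest neighbors | $s_n=n^{1-o(1)}$ (necessary and sufficient for all $d$) |

The paper proceeds in four steps:

1. We state a necessary and sufficient condition on nearest neighbor weights (Theorem 3.1).
2. We prove sufficiency by bounding the number of scales any learner can corrupt (Theorem 4.3).
3. We prove necessity with a learner that attacks many scales at once (Proposition 5.2).
4. We establish the $\sqrt n$ threshold for order invariant rules (Theorem 6.1).

Complete proofs are in the appendices.

## 2 SETTING AND BACKGROUND

We work in the query synthesis setting. The marginal $P_X$ has compact support $\mathcal X\subset\mathbb R^d$, and $f(x)=P(Y=1\mid X=x)$. Fix probabilities $p_i$ with
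$$p_i\searrow0,\qquad s_n=\sum_{i=1}^np_i\to\infty .$$
In particular $s_n=o(n)$. The data come from the augmented algorithm of Goetz and Tewari (2019).

**Algorithm 1 (augmented algorithm).** Given an active learner $A$ and a budget $n$, for $i=1,\dots,n$:

1. Draw an independent $Z_i\sim\mathrm{Bernoulli}(p_i)$.
2. If $Z_i=1$, draw $X_i\sim P_X$ independently (a *random* query). Otherwise $A$ selects $X_i\in\mathcal X$ (an *active* query).
3. Conditionally on everything so far, draw $Y_i\sim\mathrm{Bernoulli}(f(X_i))$.

The learner may use the whole history, private randomness and the budget $n$. The classifier $f_n(x,S_n)$ sees only the multiset $S_n=\{(X_i,Y_i)\}_{i\le n}$, so it is not told which queries were random. With $f^*=\mathbf 1_{f>1/2}$ and an independent test point $X\sim P_X$, it is *consistent* if its excess risk
$$E\big[\,|2f(X)-1|\,\mathbf 1_{f_n(X,S_n)\ne f^*(X)}\big]$$
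tends to $0$.

Some regularity is needed, since $A$ may query a null set on which a measurable $f$ is arbitrary.

**Regularity Condition 1.** $f$ is continuous on $\mathcal X$.

**Regularity Condition 2.** $P_X$ has a Lebesgue density.

The density need not be bounded above or below. Balls $B_{x,r}$ are closed and Euclidean.

Forced querying as a way to make nearest neighbors consistent goes back to Dasgupta (2012), in a streaming model. The counterexamples of Goetz and Tewari (2019) cover $1$-NN and one slowly growing sequence $k_n$. Bhattacharjee, So and Dasgupta (2025) show in an online model that adaptive sampling can turn noise into spurious patterns. They recover the consistency of $k_n$-NN by requiring the sampling process to be uniformly absolutely continuous. To our knowledge, no nearest neighbor weights were previously known to be consistent under noise for every learner in Algorithm 1.

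We borrow several ideas. Sorting random bits by bisection is a known adversarial device; see Ben-Eliezer and Yogev (2020) and Bhattacharjee et al. (2025). Telescoping an entropy over dyadic scales is standard in fractal geometry (e.g. Hochman and Shmerkin, 2012). Harmonic weights are a rank analogue of the Hilbert kernel of Devroye, Györfi and Krzyżak (1998). The counting behind our $\sqrt n$ threshold resembles that for semi-random planted cliques (Steinhardt, 2017).

## 3 A STONE THEOREM FOR NEAREST NEIGHBOR WEIGHTS

Following Stone, take weights $v_{n1}\ge\dots\ge v_{nn}\ge0$ with sum $1$, and put $v_{ni}=0$ for $i>n$. Let $Y_{(i)}(x)$ be the label of the $i$th nearest sample point to $x$, with ties broken at random. The estimator is
$$m_n(x)=\sum_iv_{ni}Y_{(i)}(x),\qquad f_n(x,S_n)=\mathbf 1_{m_n(x)>1/2}.$$

For $j\ge0$, the $j$th *octave* is the set of ranks $O_j=\{2^j,\dots,2^{j+1}-1\}$, and its weight is $u_{nj}=\sum_{i\in O_j}v_{ni}$. Define
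$$L_n=\Big\lceil\log_2\frac{2n}{s_n}\Big\rceil,\qquad \Gamma_n=\max_{|\mathcal J|\le L_n}\ \sum_{j\in\mathcal J}u_{nj}.$$
Thus $\Gamma_n$ is the weight of the $L_n$ heaviest octaves, which need not be adjacent.

**Condition 1.** $\sum_{i>\epsilon s_n}v_{ni}\to0$ for every $\epsilon>0$.

**Condition 2.** $\Gamma_n\to0$.

**Theorem 3.1.** *Fix $d\ge1$ and $(p_i)$. The following are equivalent.*

*(a) $f_n$ is consistent for every active learner and every distribution satisfying Regularity Conditions 1 and 2.*

*(b) $E|m_n(X)-f(X)|\to0$ for every such learner and distribution.*

*(c) Conditions 1 and 2 hold.*

Condition 1 is Stone's locality condition with $s_n$ in place of $n$. Condition 2 replaces his requirement that $v_{n1}\to0$.

**Corollary 3.2.**

*(i) The $k_n$-NN rule fails (a) for every choice of $k_n$ and $(p_i)$.*

*(ii) Weights satisfying (a) exist if and only if $\log s_n/\log n\to1$. In that case the harmonic weights $v_{ni}\propto i^{-1}\mathbf 1_{i\le\sqrt n}$ satisfy (a).*

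The reason for (i) is that a bounded number of octaves carries a fixed share of the weight. The same holds for bagged $1$-NN and for the weights of Samworth (2012), which are optimal on iid data. Part (ii) applies, for example, to $p_i=1/\ln(i+2)$. The harmonic rule is then a consistent average of $k$-NN estimates, although no sequence of these estimates is consistent under every learner.

## 4 SUFFICIENCY: FEW SCALES CAN BE CORRUPTED

We first record that a learner cannot bias the average over a set fixed in advance.

**Lemma 4.1.** *Let $D$ be a Borel set, $c\in\mathbb R$ and $0<\gamma\le\frac12$. If $f\ge c+\gamma$ on $D\cap\mathcal X$, then for every learner*
$$P\Big(\sum_{i:X_i\in D}(Y_i-c)\le0\Big)\le e^{-\gamma^2s_nP_X(D)}.$$
*If $f\le c-\gamma$ on $D\cap\mathcal X$, the same bound holds for the event that the sum is nonnegative.*

So averages over balls around $x$ are accurate along a fine geometric grid of radii. The $k$-NN ball lies between two consecutive grid balls, and its average can be wrong only if the number of points jumps between them. The next lemma is deterministic and bounds the total size of these jumps.

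**Lemma 4.2.** *Let $0<\epsilon\le\frac14$, $b=\lceil d/\epsilon\rceil$ and $r_h=2^{-3-h/b}$ for $h=0,1,\dots$. Let $\nu$ be a finite measure on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $\nu\ge\sigma\,\mathrm{Leb}$ for some $\sigma>0$. Put*
$$\Delta_h(x)=\ln\frac{\nu(B_{x,r_h})}{\nu(B_{x,r_{h+1}})}.$$
*Then*
$$\int_{\mathbb T}\sum_{h\ge0}(\Delta_h(x)-3\epsilon)_+\,dx\le C(d,\epsilon)\ln\frac{\nu(\mathbb T)}{\sigma}.$$

Informally, the density of the sample near $x$ is $n$ at the coarsest scale, and the random queries keep it above roughly $s_n$. On average over $x$, each jump uses up a fixed amount of the logarithmic gap between the two.

Let $\bar Y_k(x)$ be the mean label of the $k$ nearest neighbors of $x$, and fix positive integers $K_n=o(s_n)$. Call $O_j$ *$\epsilon$-corrupted at $x$* if $|\bar Y_k(x)-f(x)|>\epsilon$ for some $k\in O_j$ with $k\le K_n$. Let $C_n(x,\epsilon)$ be the number of such octaves.

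**Theorem 4.3.** *Under Regularity Conditions 1 and 2, for every learner and every $\epsilon>0$,*
$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ P\big(C_n(X,\epsilon)>tL_n\big)=0 .$$

Since $m_n$ is a convex combination of the $\bar Y_k$, this gives (c)$\Rightarrow$(b) in Theorem 3.1.

## 5 NECESSITY: ATTACKING MANY SCALES AT ONCE

### 5.1 Informal description of proof

The necessity of Condition 1 is simple, so we describe the argument for Condition 2. Let $f\equiv\eta$, slightly below $\frac12$.

The learner can *sort* labels on a segment. It queries the midpoint, continues in the right half after a $1$, and continues in the left half after a $0$. All ones then lie to the left of the remaining interval, and all zeros to its right.

Sorting lets it build tiny clusters that show ones first from either side. To corrupt ranks near $k$, it scatters clusters of order $k$ points. These must outnumber, by a constant factor, the random points and the clusters aimed at smaller ranks. Each further scale therefore multiplies the cost by a constant. Starting from $s_n$, a budget of $n$ pays for order $\log(n/s_n)$ scales.

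### 5.2 Formal proof

For $m\ge k$, a *$(k,m)$-gadget* is built on a segment as follows. On the left half, sort $k$ labels, and then make $m$ equally spaced queries inside the remaining interval. From left to right the labels read
$$1^G\ (m\text{ fresh labels})\ 0^{k-G},\qquad G\sim\mathrm{Bin}(k,\eta).$$
On the right half, build an independent mirror image. The resulting word has length $2(k+m)$, and its law is invariant under reversal.

**Lemma 5.1.** *Let $e(i)$ be the expected sum of $Y-\eta$ over the first $i$ letters of the word. Then $|e(i)|\le k$ for all $i$, and $e(2k+2m)=0$. For $i\le m$ we have $e(i)\ge\eta(1-\eta)\min(i,k)$.*

**Proposition 5.2.** *Suppose Condition 1 holds and Condition 2 fails. There is $c\in(0,\frac12]$ such that, for $P_X$ uniform on $[0,1]^d$ and any constant $f\equiv\eta\in[\frac14,\frac12]$, some learner achieves*
$$\limsup_nE\,m_n(X)\ge\eta+c .$$

Taking $\eta=\frac12-\frac c2$ makes the classifier inconsistent.

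## 6 ORDER INVARIANT ESTIMATORS

Call a possibly randomized classifier *order invariant* if the law of $f_n(x,S_n)$ does not change when a strictly increasing map is applied to one coordinate of $x$ and of all sample points. Equivalently, it uses only the labels and comparisons within each coordinate.

This invariance is a standard attraction of trees, and on iid data it is compatible with consistency (Devroye, Györfi and Lugosi, 1996, Chapter 20). CART, Breiman's forests and boosted trees have it when their thresholds are placed at sample values. This remains so under subsampling, pruning and tuning by cross-validation. Midpoint thresholds and splits on a fixed grid use numerical values, and are not covered.

**Theorem 6.1.**

*(a) Let $d\ge1$ and $\liminf s_n/\sqrt n<\infty$. Every order invariant classifier is inconsistent for some learner and some distribution satisfying Regularity Condition 1. For $d=1$ the distribution also satisfies Regularity Condition 2.*

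*(b) Let $d=1$ and $s_n/\sqrt n\to\infty$. The order invariant classifier of Algorithm 2 is consistent for every learner and every distribution satisfying Regularity Condition 1.*

**Algorithm 2 (monotone subsequence rule).**

1. The distinct sample values cut the line into at most $n+1$ open gaps. Assign to each gap the value on it of the height $H(x)=\sum_{X_i<x}(2Y_i-1)$.
2. List the heights from left to right. Repeatedly remove a longest weakly monotone subsequence (the first in lexicographic order of indices) until nothing remains.
3. Predict $1$ on a gap whose subsequence is nondecreasing, and $0$ on the other gaps. At a sample value, predict the majority label observed there.

For example, let $p_i=i^{-\alpha}$ with $0<\alpha\le1$. Histograms can be made consistent under every learner for all such $\alpha$. Order invariant rules on the line can be exactly when $\alpha<\frac12$. Weighted nearest neighbor rules never can.

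### 6.1 Informal description of proof

For (b), the heights at well spaced typical points increase strictly wherever $f>\frac12$. This gives an increasing chain of almost $s_n$ gaps, and a nonincreasing subsequence meets it at most once. By the Erdős–Szekeres theorem the rule removes only $O(\sqrt n)$ subsequences, so most of the chain is classified correctly.

For (a), suppose $f=\frac23$ on an interval. The learner surrounds each random point there with a sorted cluster of order $s_n$ points, with the zeros outermost. This costs order $s_n^2$ queries. Almost every test point now lies in a long run of zeros. To an order invariant rule, that run looks like a whole interval on which $f=0$. When $f$ really is $0$ on the interval, a second learner reproduces the rest of the pattern on either side of it.

## 7 CONCLUSION AND FURTHER DIRECTIONS

A weighted averaging estimator can be consistent under every active learner even if its weights can be changed after the labels are seen. For nearest neighbor weights, the exact requirement beyond locality is that no $\log(n/s_n)$ octaves carry a fixed share of the weight. Using ranks in place of a fixed scale does have a cost: nearest neighbor weights need $n^{1-o(1)}$ random queries, and order invariant rules need more than $\sqrt n$.

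Two questions remain open. We do not know whether Theorem 3.1 holds for singular $P_X$. For $d\ge2$ we have only the lower bound in Theorem 6.1, and it uses a singular marginal, so the threshold may depend on the dimension and on whether a density is assumed.

## References

Ben-Eliezer, O. and Yogev, E. (2020). The adversarial robustness of sampling. *PODS*.

Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*.

Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer.

Dasgupta, S. (2012). Consistency of nearest neighbor classification under selective sampling. *COLT*.

Devroye, L., Györfi, L. and Krzyżak, A. (1998). The Hilbert kernel regression estimate. *Journal of Multivariate Analysis* 65.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

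Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica* 2.

Goetz, J. and Tewari, A. (2019). Not all are made equal: consistency of weighted averaging estimators under active learning. arXiv:1910.05321.

Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Annals of Mathematics* 175.

Samworth, R. (2012). Optimal weighted nearest neighbour classifiers. *Annals of Statistics* 40.

Steinhardt, J. (2017). Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv preprint.

Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.

## Appendix A: PROOFS FOR NEAREST NEIGHBOR WEIGHTS

We write $s=s_n$, $v_i=v_{ni}$ and $u_j=u_{nj}$.

### A.1 Sufficiency

**Proof of Lemma 4.1.** Let $M_i=\exp\big(-4\gamma(Y_i-c)\mathbf 1_{X_i\in D}\big)$. Given the past and a value $X_i\in D$, Hoeffding's lemma bounds the mean of $M_i$ by $e^{-4\gamma^2+2\gamma^2}\le1-\gamma^2$. Given the past, $X_i\in D$ has probability at least $p_iP_X(D)$. Hence
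$$E[M_i\mid\text{past}]\le1-\gamma^2p_iP_X(D),\qquad E\prod_{i\le n}M_i\le e^{-\gamma^2sP_X(D)}.$$
On the event in question the product is at least $1$, so Markov's inequality applies. The second statement follows by exchanging the labels. ∎

**Proof of Lemma 4.2.** For $l\ge0$ let
$$Q_l=[-2^{-l-1},2^{-l-1})^d,\qquad U_l(x)=2^{ld}\nu(x+Q_l),\qquad \Phi_l=\int_{\mathbb T}\ln U_l\,dx .$$
Since $U_l\ge\sigma$ and $\int U_l=\nu(\mathbb T)$, Jensen's inequality gives $\ln\sigma\le\Phi_l\le\ln\nu(\mathbb T)$.

Fix a positive integer $a$, and split $Q_l$ into $2^{ad}$ subcubes $w+Q_{l+a}$. The ratios $t_w(x)=U_{l+a}(x+w)/U_l(x)$ have average $1$ over $w$. With $\psi(t)=t-1-\ln t\ge0$, set
$$\Psi_l(x)=\sum_w\psi(t_w(x))=-\sum_w\ln t_w(x).$$
By translation invariance, $\int\Psi_l=2^{ad}(\Phi_l-\Phi_{l+a})$. Summing over $l$ telescopes, so
$$\sum_{l\ge0}\int\Psi_l\,dx\le a\,2^{ad}\ln\frac{\nu(\mathbb T)}\sigma.\tag{1}$$

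Now let $\lfloor h/b\rfloor=l$. The balls $B_{x,r_h}$ and $B_{x,r_{h+1}}$ lie in $x+Q_l$, and their volumes have ratio $2^{d/b}\le e^\epsilon$. Take $a$ so large that the number of subcubes of $x+Q_l$ meeting the larger ball is at most $e^{2\epsilon}$ times the number contained in the smaller ball. Up to translation and scaling, this configuration depends only on $h\bmod b$, so one $a=a(d,\epsilon)$ works for all $h$. Then
$$\Delta_h(x)\le2\epsilon+2\max_w|\ln t_w(x)|.$$
There is a constant $C_\epsilon$ with $(|\ln t|-\epsilon/2)_+\le C_\epsilon\psi(t)$ for all $t>0$. Hence $(\Delta_h-3\epsilon)_+\le2C_\epsilon\Psi_l$. Each $l$ corresponds to $b$ values of $h$, and (1) finishes the proof. ∎

**Proof of Theorem 4.3.** It suffices to treat $C_n(X,18\epsilon)$ for $\epsilon\le\frac14$. Translate and rescale so that $\mathcal X\subset[0,\frac14]^d$, where Euclidean and torus distances agree. We apply Lemma 4.2 to
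$$\nu=\sum_{i\le n}\delta_{X_i}+\sigma\,\mathrm{Leb},\qquad\sigma=s^2/n,$$
for which $\ln(\nu(\mathbb T)/\sigma)\le2L_n$. Let $n_h=n_h(x)$ be the number of sample points in $B_{x,r_h}$.

By uniform continuity, fix $h_0$ such that $|f(y)-f(x)|\le\epsilon$ whenever $x,y\in\mathcal X$ and $|x-y|\le r_{h_0}$. Let $\omega_n=\min(\sqrt s,n/s)\to\infty$, and let $h_1$ be the largest $h$ with $sr_h^d\ge\omega_n$. For large $n$ we have $h_1>h_0$ and $sr_{h_1}^d\le2\omega_n$.

*Step 1: the grid balls are accurate.* By Lebesgue's differentiation theorem, for $P_X$-almost every $x$ there is $c_x>0$ with $P_X(B_{x,r})\ge c_xr^d$ for all $r\le1$. Fix such an $x$. Let $\mathcal G_n(x)$ be the event that for all $h_0\le h\le h_1$:

- $n_h\ge c_xsr_h^d/2$, and
- the mean label in $B_{x,r_h}$ is within $2\epsilon$ of $f(x)$.

The Chernoff bound for the random queries, together with Lemma 4.1, gives
$$P(\mathcal G_n(x)^c)\le\sum_{h\le h_1}\Big(e^{-c_xsr_h^d/8}+2e^{-\epsilon^2c_xsr_h^d}\Big).$$
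This tends to $0$ because $sr_h^d\ge\omega_n2^{d(h_1-h)/b}$. Since $K_n$ and $\sigma$ are $o(s)$, for large $n$ the event $\mathcal G_n(x)$ also implies
$$n_{h_0}\ge K_n,\qquad n_h\le\nu(B_{x,r_h})\le2n_h\quad(h_0\le h\le h_1).\tag{2}$$

*Step 2: corruption requires a jump.* Assume $\mathcal G_n(x)$ and (2). If $n_{h_1}<k\le K_n$, then $n_{h+1}<k\le n_h$ for some $h_0\le h<h_1$. The $k$ nearest neighbors include all sample points of $B_{x,r_{h+1}}$, so
$$|\bar Y_k(x)-f(x)|\le2\epsilon+\frac{n_h-n_{h+1}}{n_{h+1}}\le2\epsilon+2\big(e^{\Delta_h(x)}-1\big).$$
This is at most $18\epsilon$ if $\Delta_h\le4\epsilon$. If instead $\Delta_h>4\epsilon$, the number of octaves meeting $(n_{h+1},n_h]$ is at most
$$2+\log_2\frac{n_h}{n_{h+1}}\le3+2\Delta_h\le\Big(8+\frac3\epsilon\Big)(\Delta_h-3\epsilon).$$
Counting also the octaves that meet $[1,n_{h_1}]$, we obtain
$$C_n(x,18\epsilon)\le F_n(x):=1+\log_2(1+n_{h_1}(x))+\Big(8+\frac3\epsilon\Big)\sum_h(\Delta_h(x)-3\epsilon)_+ .$$
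By Step 1 and dominated convergence, $P\big(C_n(X,18\epsilon)>F_n(X)\big)\to0$.

*Step 3: there are few jumps.* For every sample,
$$\int_{\mathbb T}n_{h_1}(x)\,dx\le n(2r_{h_1})^d\le2^{d+1}(n/s)^2 .$$
Jensen's inequality and Lemma 4.2 therefore give $\int_{\mathbb T}F_n\,dx\le C'L_n$, where $C'$ depends only on $d$ and $\epsilon$. So the set $\{F_n>tL_n\}$ has Lebesgue measure at most $C'/t$. As $X$ is independent of the sample,
$$P(F_n(X)>tL_n)\le\sup\{P_X(D):\mathrm{Leb}(D)\le C'/t\}.$$
The right side does not depend on $n$. It tends to $0$ as $t\to\infty$ because $P_X$ has a density. ∎

**Proof of Theorem 3.1, (c)$\Rightarrow$(b)$\Rightarrow$(a).** Put $q_k=k(v_k-v_{k+1})\ge0$. Summation by parts gives $\sum_kq_k=1$ and $m_n=\sum_kq_k\bar Y_k$. Moreover
$$\sum_{k>K}q_k=Kv_{K+1}+\sum_{i>K}v_i\le2\sum_{i>K/2}v_i .$$
By Condition 1 we can choose $K_n=o(s)$ with $\sum_{k>K_n}q_k\to0$.

We have $q_1\le u_0$, and for $j\ge1$,
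$$\sum_{k\in O_j}q_k\le2^{j+1}v_{2^j}\le4u_{j-1}.$$
So for an integer $t\ge1$, any $tL_n$ octaves have total $q$-mass at most $5t\Gamma_n$. On the event $C_n(X,\epsilon)\le tL_n$ it follows that
$$|m_n(X)-f(X)|\le\epsilon+5t\Gamma_n+\sum_{k>K_n}q_k .$$
Take expectations, and let $n\to\infty$, then $t\to\infty$, then $\epsilon\to0$. Theorem 4.3 gives (b). The excess risk is at most $2E|m_n(X)-f(X)|$, which gives (a). ∎

### A.2 Necessity

**Proof of Lemma 5.1.** The fresh labels are independent of the sorted ones and have mean $\eta$, so they contribute nothing to $e(i)$. Each complete half contributes $0$ and contains $k$ sorted labels. This gives the first two claims.

For $i\le m$, the first $i$ letters contain $\min(i,G)$ sorted ones and no sorted zeros. Since $G\le k$, we have $\min(i,G)\ge G\min(i,k)/k$. Therefore
$$e(i)=(1-\eta)E\min(i,G)\ge\eta(1-\eta)\min(i,k).\qquad∎$$

**Proof of Proposition 5.2.** By Condition 1, the octaves with $2^j>s$ have vanishing total weight. So there is $\gamma\in(0,1]$ such that, for infinitely many $n$, some set $\mathcal J$ of at most $L_n$ octaves, all with $2^j\le s$, has weight at least $\gamma$. We consider only large $n$ of this kind.

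*Step 1: choosing the targets.* Put $a_j=2^jv_{2^j}$. Then $a_j\ge u_j$, and $\sum_ja_j\le3$ because $a_j\le2u_{j-1}$ for $j\ge1$. Fix an integer $R$ with $6\cdot2^{-R}\le\gamma/64$, and set
$$g_j=\frac{a_j}{32}-2^{1-R}a_{j+R},\qquad\lambda=R+9,\qquad\Lambda=2^\lambda .$$
Then $\sum_{j\in\mathcal J}g_j\ge\gamma/64$.

Split $\mathcal J$ by residue modulo $2\lambda$, and split each class into as few groups of size at most $\lfloor L_n/2\lambda\rfloor$ as possible. Since $L_n\to\infty$, there are at most $6\lambda$ groups. One of them, say $j_1<\dots<j_J$, satisfies
$$\sum_{l=1}^Jg_{j_l}\ge c:=\frac{\gamma}{384\lambda}.$$
Write $k_l=2^{j_l}$ and $k_l'=2^Rk_l$. Then $k_l\le s$, $\ k_{l+1}\ge\Lambda^2k_l$ and $\Lambda^J\le2\sqrt{n/s}$.

*Step 2: the learner.* For each level $l\le J$, the learner draws $N_l=\lceil\Lambda^ls/k_l\rceil$ independent uniform *sites*. At each site $z$ it builds a $(k_l,k_l')$-gadget on the segment from $(1-\delta)z$ to $z$, where $\delta>0$ is chosen below. It spends all remaining active queries at one further uniform site $z_0$.

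Since $N_l\le2\Lambda^ls/k_l$, level $l$ uses at most $2^{R+3}\Lambda^ls$ queries. The total is $O(\sqrt{ns})=o(n)$. With probability tending to $1$ we have $\sum Z_i\le2s$. We condition on such coins, so that all gadgets are completed.

Consider the ideal ranking in which sites and random points are ordered by distance to $X$, and each gadget occupies consecutive ranks, read from its nearer end. For fixed $n$, the true ranking has this form with probability tending to $1$ as $\delta\to0$. Indeed, almost surely the distances are distinct, and the distance to $X$ has nonzero derivative along each segment at its site. Taking $\delta=\delta_n$ small, we may therefore use the ideal ranking at a cost of $o(1)$.

Because $f$ is constant, the gadget words are independent of $X$, the sites and the random points. Condition on these locations. Let $T_l(i)=e_l(i-o)$ if rank $i$ lies in a level $l$ gadget preceded by $o$ points, and $T_l(i)=0$ otherwise. Here $e_l$ is the function in Lemma 5.1 for level $l$. Complete gadgets, random points and queries at $z_0$ have zero expected excess. So the conditional mean of $\sum_{i'\le i}(Y_{(i')}(X)-\eta)$ is $\sum_lT_l(i)$. Summation by parts gives
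$$E\,m_n(X)-\eta=\sum_{l=1}^J\sum_i(v_i-v_{i+1})\,E\,T_l(i)+o(1).\tag{3}$$

*Step 3: each level is seen early.* We claim that, with probability at least $\frac12$, some level $l$ gadget is preceded by at most $k_l/2$ points. Consider the ball around $X$ of $P_X$-mass $2/N_l$, noting that $N_l\ge\Lambda$.

- It contains a level $l$ site with probability at least $1-e^{-2}$.
- The random points and the lower levels comprise at most $2^{R+4}\Lambda^{l-1}s$ points. Locating gadget points at their sites, the expected number of these in the ball is at most $2^{R+5}k_l/\Lambda=k_l/16$. The number exceeds $k_l/2$ with probability at most $\frac18$.
- For $l'>l$ we have $N_{l'}\le2\Lambda^{l-l'}N_l$. So the ball contains $z_0$ or a site of a higher level with probability at most $10/\Lambda\le\frac18$.

Since $1-e^{-2}-\frac14>\frac12$, the claim follows.

*Step 4: adding the gains.* By Lemma 5.1, $T_l(i)\ge0$ for $i\le k_l'$, and $T_l(i)\ge-k_l$ for all $i$. On the event in Step 3 we also have $T_l(i)\ge\frac3{16}\cdot\frac{k_l}2$ for $k_l\le i\le k_l'$. Hence the $l$th term of (3) is at least
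$$\frac3{64}k_l\big(v_{k_l}-v_{k_l'+1}\big)-k_lv_{k_l'+1}\ \ge\ \frac{k_lv_{k_l}}{32}-2k_lv_{k_l'}\ =\ g_{j_l}.$$
Summing over $l$ gives $E\,m_n(X)\ge\eta+c-o(1)$. ∎

**Proof of Theorem 3.1, (a)$\Rightarrow$(c).** Since $m_n\le1$, a mean of at least $\frac12+\kappa$ implies $P(m_n>\frac12)\ge2\kappa$.

Suppose Condition 1 fails. Then $\sum_{i>\epsilon s}v_i\ge\gamma$ infinitely often, for some $\epsilon,\gamma\in(0,1)$. Let $P_X$ be uniform on $[0,1]^d$, and put $\eta=\frac12-\frac\gamma8$ and $\theta=\epsilon\gamma/2$. Let $f=\eta$ for $x_1\le\theta/2$ and $f=1$ for $x_1\ge\theta$, with linear interpolation between. The learner always queries $(1,\dots,1)$, so the locations do not depend on the labels.

On average $\theta s$ sample points have $x_1<\theta$, and each rank beyond $\epsilon s$ has weight at most $1/(\epsilon s)$. So for every test point, the sample points with $f=1$ have expected weight at least $\gamma-\theta/\epsilon=\gamma/2$. Thus $E\,m_n(x)\ge\eta+\gamma/4=\frac12+\frac\gamma8$. The classifier errs with probability at least $\gamma/4$ throughout $\{x_1\le\theta/2\}$, and (a) fails.

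Now suppose Condition 1 holds and Condition 2 fails. Apply Proposition 5.2 with $\eta=\frac12-\frac c2$. Infinitely often $E\,m_n(X)\ge\frac12+\frac c4$, and the excess risk is then at least $c^2/2$. ∎

**Proof of Corollary 3.2.** For $k$-NN, two octaves carry at least half the weight, so $\liminf\Gamma_n\ge\frac12$. This proves (i).

Under Condition 1, the octaves with $j\le\log_2s$ carry weight $1-o(1)$. Hence
$$\Gamma_n\ge(1-o(1))\min\Big(1,\frac{L_n}{1+\log_2s}\Big).$$
Condition 2 then forces $\log(n/s)=o(\log s)$, that is, $\log s/\log n\to1$.

Conversely, assume this limit. Then $\sqrt n=o(s)$, so the harmonic weights satisfy Condition 1. Each of their octaves has weight at most $2/\ln n$, so $\Gamma_n\le2L_n/\ln n\to0$. ∎

## Appendix B: PROOFS FOR ORDER INVARIANT ESTIMATORS

### B.1 Proof of Theorem 6.1(b)

Every real sequence of length $N$ has a weakly monotone subsequence of length at least $\sqrt N$ (Erdős and Szekeres, 1935). Since $\sqrt{N-\sqrt N}\le\sqrt N-\frac12$, Algorithm 2 removes at most $2\sqrt{n+1}$ subsequences.

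At an atom $x$ of $P_X$ with $f(x)\ne\frac12$, the error probability tends to $0$ by Lemma 4.1 with $D=\{x\}$.

Let $P_c$ be the nonatomic part of $P_X$. By continuity, $\{x\in\mathcal X:f(x)\ne\frac12\}$ is covered by countably many intervals $I$, on each of which either $f\ge\frac12+\gamma$ or $f\le\frac12-\gamma$ for some $\gamma>0$. It suffices to show that the error probability under $P_c(\cdot\mid I)$ tends to $0$ whenever $\kappa=P_c(I)>0$. We treat the first case. The second is the same with the monotonicities reversed.

Choose integers $M=M_n$ with $M/\sqrt n\to\infty$ and $M/s\to0$. Let $U$ be uniform on $(0,1)$ and independent of the data. For $j=1,\dots,M$, let $\xi_j$ be the $(j-U)/M$ quantile of $P_c(\cdot\mid I)$. A uniformly chosen $\xi_j$ has law $P_c(\cdot\mid I)$, and almost surely no $\xi_j$ is a sample value.

Call $j$ *good* if $H(\xi_{j'})>H(\xi_j)$ for all $j'>j$. Given $U$, the interval $[\xi_j,\xi_{j'})\subset I$ is fixed and has mass at least $\kappa(j'-j)/M$. By Lemma 4.1,
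$$P(j\text{ is not good})\le\sum_{r\ge1}e^{-\gamma^2\kappa rs/M}.$$

The good points lie in distinct gaps with strictly increasing heights, so a nonincreasing subsequence contains at most one of these gaps. Every gap predicted $0$ belongs to a nonincreasing subsequence. Hence at most $2\sqrt{n+1}$ good points are misclassified, and the error probability under $P_c(\cdot\mid I)$ is at most
$$\frac{2\sqrt{n+1}}M+\sum_{r\ge1}e^{-\gamma^2\kappa rs/M}\to0.\qquad∎$$

### B.2 Proof of Theorem 6.1(a)

We take $d=1$. The general case follows by the embedding $x\mapsto(x,\dots,x)$. Consider only large $n$ in a subsequence on which $s^2\le Cn$.

*Step 1: two distributions.* Let $I_1<\dots<I_5$ be disjoint closed unit intervals. Let $P_X$ be uniform on each, with masses
$$\tfrac{1-3\beta}2,\ \beta,\ \beta,\ \beta,\ \tfrac{1-3\beta}2,$$
where $\beta>0$ is a small constant depending only on $C$. Set $f=0$ on $I_1\cup I_5$ and $f=\frac23$ on $I_2\cup I_4$. On $I_3$, set $f=\frac23$ in *world 1* and $f=0$ in *world 0*.

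Let the test point $X$ be uniform on $I_3$. When all points are distinct, an order invariant rule depends only on the *view*: the word of labels from left to right, together with the position of $X$ in it.

We construct a learner for each world so that the two views are within total variation distance $\frac12$. The Bayes labels on $I_3$ differ, so the two error probabilities on $I_3$ then sum to at least $\frac12$. In one of the worlds the excess risk is therefore at least $\beta/12$ infinitely often.

*Step 2: clusters.* Put $T=\lceil2\beta s\rceil\le3\beta s$ and $\ell=12T$. For $1\le t<\ell$, a *cluster of type $t$* at a site $z$ where $f=\frac23$ is built in two phases:

1. Sort on $(z-\delta,z+\delta)$, with zeros to the left, until $t$ zeros have appeared.
2. Sort on $(z+\delta,z+3\delta)$, with zeros to the right, until $\ell-t$ more have appeared.

The resulting word is $0^t1^b0^{\ell-t}$. Here $b$ is the number of ones before the $\ell$th zero in a $\mathrm{Bernoulli}(\frac23)$ sequence. It does not depend on $t$, and $Eb=2\ell$.

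Call a random query in $I_2\cup I_3\cup I_4$ a *seed*. To *wrap* a seed is to build a cluster at its location, with the seed serving as the first midpoint.

*Step 3: the learners.* Both learners draw independent $t$ and $V$, uniform on $\{T+1,\dots,11T\}$ and on $\{1,\dots,\lfloor n/2\rfloor\}$ respectively. Each seed creates one job.

- In world 1, every seed is wrapped with type $t$.
- In world 0, seeds in $I_2$ are wrapped with type $t$, and seeds in $I_4$ with type $t-T$. The learner also draws a private uniform point $X'\in I_3$. For each seed in $I_3$ to the left of $X'$, it builds a cluster of type $t$ at a uniform site in $I_2$. For each seed in $I_3$ to the right of $X'$, it builds a cluster of type $t-T$ at a uniform site in $I_4$.

Up to step $n-T$, active queries serve the jobs in order of arrival. An active step with no pending job is *idle*. The first $V$ idle steps query uniform points of $I_1$, and later ones query uniform points of $I_5$.

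During the last $T$ steps, the learner in world 0 adds uniform *padding* points to $I_3$ until it contains $T$ sample points. All other active queries in these steps, in either world, are uniform points of $I_5$.

We realize the labels of each job from its own $\mathrm{Bernoulli}(\frac23)$ sequence, and draw all sites and padding locations in advance. The values $b$ are then iid, and independent of $t$, $V$, the coins, $X$, $X'$, the random query locations, the sites and the padding locations.

*Step 4: the construction is completed.* Say that a run *succeeds* if:

(i) $I_2$ and $I_4$ each contain a seed, and $I_3$ contains at most $T$ seeds;

(ii) the cluster intervals are disjoint, avoid $X$, and lie in the support;

(iii) there is no random query in the last $T$ steps;

(iv) by step $n-T$ all jobs are finished, and at least $n/2$ steps have been idle.

A prescribed query outside the support, which can occur only when (ii) fails, is replaced by an arbitrary one.

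Event (i) has probability tending to $1$ since $s\to\infty$, and so does (ii) if $\delta=\delta_n$ is small enough. For $i>n/2$, monotonicity gives $p_i\le2s/n$. So (iii) fails with probability at most $2Ts/n\le6\beta C$.

For (iv), define the work $w_i$ arriving at step $i$ to be $0$ for an active query, $1+\ell+b$ for a seed, and $1$ for any other random query. These variables are independent, with $Ew_i=p_i(1+9\beta\ell)$. Put
$$\rho=\frac{s(1+9\beta\ell)}n\le324\beta^2C+o(1).$$
By Markov's inequality, $\sum_iw_i<n/4$ except with probability at most $4\rho$. Assume this inequality. Then at least $3n/4-T\ge n/2$ steps are idle.

Suppose a job is unfinished after step $n-T$, and let $n-T-r$ be the last idle step. Each of the next $r$ steps is random or serves a job that arrived during these steps. Hence
$$\sum_{n-T-r<i\le n-T}w_i>r .$$
In particular $r<n/4$, so all these indices exceed $n/2$. For such indices the $w_i$ are stochastically dominated by iid variables of mean $2\rho$.

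For nonnegative iid variables, the probability that some initial average exceeds $1$ is at most their mean. This is Doob's inequality for the backward martingale of averages. Applying it to the indices $n-T,n-T-1,\dots$ shows that (iv) fails with probability at most $6\rho$ in total.

Now fix $\beta$ so small that, for large $n$, a run succeeds with probability at least $\frac9{10}$ in each world.

*Step 5: comparing the views.* Let $N$ be the number of seeds and $N_1$ the number of random queries in $I_1$. Let $b_1,\dots,b_N$ be the values $b$, listed in the order of their sites. Let $K$ be the number of seeds to the left of $X$ in world 1, and to the left of $X'$ in world 0. The tuple
$$\Theta=(N,N_1,K,b_1,\dots,b_N)$$
has the same law in both worlds.

In a successful run of world 1, the word is
$$0^{N_1+V+t}\ 1^{b_1}\,0^\ell\,1^{b_2}\,0^\ell\cdots0^\ell\,1^{b_N}\ 0\cdots0,$$
of total length $n$. The test point comes after the block $1^{b_K}$ and $\ell-t$ further zeros. Denote this view by $\Xi(\Theta,t,V)$, defining $\Xi$ arbitrarily where the description does not make sense.

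In a successful run of world 0, exactly $K$ clusters lie in $I_2$. The zeros between $1^{b_K}$ and $1^{b_{K+1}}$ number
$$(\ell-t)+T+(t-T)=\ell ,$$
so the word has the same form. The test point comes after $1^{b_K}$ and $\ell-t+D$ further zeros, where $D\in[0,T]$ is the number of seeds and padding points in $I_3$ to the left of $X$. The view is therefore $\Xi(\Theta,t-D,V+D)$.

We define $D$ on all runs from the locations drawn in advance, with $D=0$ if (i) fails. Then $(t,V)$ is uniform on a rectangle and independent of $(\Theta,D)$. Shifting it by $(-D,D)$ changes its conditional law by at most
$$\frac T{10T}+\frac T{\lfloor n/2\rfloor}=\frac1{10}+o(1)$$
in total variation. Adding the two failure probabilities, the views are within distance $\frac3{10}+o(1)<\frac12$, as required. ∎
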